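\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{definition}[theo]{Definition}
\newtheorem{proposition}[theo]{Proposition}
\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\pr}{\noindent{\bf Proof: }}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Polynomial versus Rational}\vskip 4mm
{\LARGE\bf Acquisition of Step-Functions}\vskip 8mm
{\bf Abstract}
\end{center}

{\small We study two questions on the reconstruction of a
step-function from $n$ exact linear measurements:

\noindent 1. How much is gained if linear processing of the data is
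replaced by a polynomial map of degree $p$? 2. How much more is gained
if we may divide by one scalar polynomial of degree $q$, having no
zeros on the possible data?

For uniformly bounded step-functions on $[0,1]$ with at most $N$ jumps,
of unknown positions and heights, we answer both questions up to
constants depending only on $N$ and $q$. For all $p>q$ and
$n\geq n_0(N,q)$ the best worst-case $L^2$-error is of order
$$p^{-1}\,n^{-\frac12-\lfloor q/(2N)\rfloor},$$
and for non-increasing step-functions it is of order
$p^{-2}n^{-\frac12-\frac12\lfloor q/N\rfloor}$. So polynomial
processing of a fixed degree never improves the linear rate $n^{-1/2}$.
The exponent first changes when the degree of the denominator reaches
$2N$, or $N$ in the monotone case. For fixed $p$ and $q$ the optimal
order is attained by Prony-type determinant formulas in suitably chosen
Fourier coefficients.}

\section{Introduction}

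This paper is concerned with two questions:

1. How accurately can a step-function be reconstructed by applying a
polynomial map to $n$ linear measurements?

2. What changes if the map is allowed to be rational?

Both come from the paper \cite{ESY} of Ettinger, Sarig and Yomdin.
They show (\cite[Theorem 4.1]{ESY}) that linear processing of $n$
measurements leaves an $L^2$-error of order at least $n^{-1/2}$ on some
step-function. They also show (\cite[Theorem 4.2]{ESY}) how a function
with $N$ jumps is found exactly from $2N+1$ Fourier coefficients, by
solving a non-linear algebraic system. This second approach has since
been carried to the optimal accuracy for piecewise-smooth functions
(\cite{Bat}). Solving such a system takes multiplications, divisions
and root-finding. We determine how far the negative result extends when
the first two of these operations are admitted.

Polynomial processing of linear measurements is also a working tool in
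Model Reduction, where ``quadratic manifolds'' are used against the
slow decay of Kolmogorov widths. See \cite{BF,GWW}, the study
\cite{CFMS} with step-functions as a test case, and the local analysis
in \cite{ABMP}. Rational maps have been tried in \cite{Kle}, and
\cite{Sol} contains a finite-dimensional example with an exact rational
decoder and no exact polynomial one. The best lower bound known to us
for our problem is that of Buchfink, Glas and Haasdonk \cite{BGH}. The
image of a polynomial map of degree $p$ on $\R^n$ spans at most
$\binom{n+p}{p}$ dimensions, so for step-functions the error is at
least of order $n^{-p/2}$. This count applies equally in the presence
of a scalar denominator. It leaves room for each additional degree to
gain a factor $\sqrt n$.

We consider bounded step-functions with at most $N$ jumps, whose
positions and heights are both unknown. The measurements are linear and
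exact, and we are free to choose them. The processing is $P/Q$, where
$\deg P\leq p$, and $Q$ is a scalar polynomial of degree at most $q$
without zeros on the possible data. The numbers $N$ and $q$ are fixed,
and $n\geq n_0(N,q)$. Our results (Theorem \ref{main}, Propositions
\ref{sep} and \ref{rat}) can be summarized as follows:

\medskip

1. With polynomial processing the best error is of order
$\frac1{p\sqrt n}$, {\it uniformly in $p$ and $n$}. For non-increasing
functions it is of order $\frac1{p^2\sqrt n}$.

\medskip

2. For $p>q$ {\it the exponent of $n$ depends on the denominator
alone}. Each $2N$ units of its degree gain a factor $n$, and the
intermediate degrees gain only a constant. For non-increasing functions
each $N$ units gain a factor $\sqrt n$. The dependence on $p$ is the
same as for polynomials.

\medskip

3. For fixed $p$ and $q$ the optimal order is attained with Fourier
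cosine coefficients as measurements. The denominator is a combination
of powers of the Hankel determinants of Prony's method.

\medskip

4. The obstruction is not caused by small or colliding jumps only. For
fixed $p$ and $q$ the lower bound with the monotone exponent persists
if the jumps lie in prescribed disjoint intervals and their heights
vary in an arbitrarily short interval.

\medskip

The lower bounds are proved in Section 2. For $q=0$ they follow quickly
from Bernstein's inequality, and the main point is the treatment of the
denominator. The matching schemes are built in Sections 3 and 4. In
Section 5 we show by examples why our assumptions are needed.

\section{Limitations of polynomial and rational processing}

\subsection{Acquisition schemes}

We work in the real space $L^2=L^2([0,1])$ and write
$H_t=\chi_{[0,t]}$. Put
$$\cS_N=\Bigl\{a_0+\sum_{i=1}^N a_iH_{t_i}\ :\ t_i\in[0,1],\
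|a_i|\leq1\Bigr\},$$
and let $\cS_N^+\subset\cS_N$ be given by $a_1,\dots,a_N\geq0$. Both
sets are compact and connected. The symbol $|\cdot|$ denotes the
Euclidean norm of a vector, a matrix, or a tuple of matrices.

\begin{definition}
A scheme of type $(n,p,q)$ on a set $A\subset L^2$ consists of a
bounded linear map $m:L^2\to\R^n$, a polynomial $P$ on $\R^n$ of degree
at most $p$ with coefficients in $L^2$, and a real polynomial $Q$ of
degree at most $q$ without zeros on $m(A)$. We put
$$E_{n,p,q}(A)=\inf_{m,P,Q}\ \sup_{f\in A}\
\Bigl\|f-\frac{P(mf)}{Q(mf)}\Bigr\|.$$
\end{definition}

Here is our main result.

\begin{theo}\label{main}
Let $N\geq1$, $q\geq0$, $p\geq1$, and put $q'=\min(q,p-1)$. For
$n\geq n_0(N,q)$ we have
$$E_{n,p,q}(\cS_N)\asymp\frac1{p}\,
n^{-\frac12-\lfloor\frac{q'}{2N}\rfloor},\qquad
E_{n,p,q}(\cS_N^+)\asymp\frac1{p^2}\,
n^{-\frac12-\frac12\lfloor\frac{q'}{N}\rfloor}.$$
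The constants in $\asymp$ depend only on $N$ and $q$. The lower bounds
hold for all $n\geq1$.
\end{theo}

We treat the two classes together, using the notation
\begin{equation}\label{cases}
\begin{array}{lll}
A=\cS_N,&\sigma=1,&r=2\lfloor q'/(2N)\rfloor+1,\\[1mm]
A=\cS_N^+,&\sigma=2,&r=\lfloor q'/N\rfloor+1.
\end{array}
\end{equation}
The claim is then $E_{n,p,q}(A)\asymp p^{-\sigma}n^{-r/2}$.

\subsection{The lower bound}

The idea is to fix the positions of the jumps and to view $Q$ as a
polynomial in their $N$ heights. In a dominant monomial of this
polynomial some height has a small exponent. The corresponding step is
then approximated by a polynomial of degree at most $r$ in its own
measurements, and a dimension count applies. This resembles the
``own subset'' argument for cover-free families \cite{EFF}.

We need two lemmas. The first is the chord argument of
\cite[Section 2.3]{ESY}.

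\begin{lemma}\label{chord}
Let $V\subset L^2$ be a subspace of dimension at most $d$, $d\geq1$.
Suppose that $\dist(H_t,V)\leq\delta$ for $4d$ points $t\in[0,1]$ with
mutual distances at least $h$. Then $\delta\geq\sqrt{h/8}$.
\end{lemma}

\pr Join the points in consecutive pairs. We get $2d$ orthogonal chords
$H_{t'}-H_t$, each of length at least $\sqrt h$ and within $2\delta$ of
$V$. After normalization, the squared lengths of their projections on
$V$ add up to at most $d$. So one normalized chord is at distance at
least $1/\sqrt2$ from $V$, and $2\delta\geq\sqrt{h/2}$. \qed

\medskip

The second is a weighted Bernstein inequality (compare \cite{MT}). For
$d\geq1$ define a polynomial $k_d$ of degree $2d$ by
$k_d(\sin\theta)=\frac{\sin(2d+1)\theta}{(2d+1)\sin\theta}$. Then
\begin{equation}\label{kd}
k_d(0)=1,\qquad |k_d(u)|\leq\min\Bigl(1,\frac1{d|u|}\Bigr)
\quad\text{on }[-1,1].
\end{equation}

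\begin{lemma}\label{bern}
Let $\kappa,p\geq1$ be integers. Let $G$ be a polynomial on $\R^N$ of
degree at most $\kappa p$, with coefficients in $L^2$, such that
$\|G(x)\|\leq(1+\max_i|x_i|)^\kappa$ on $[-p,p]^N$. Then its
coefficients of order at most $\kappa$ are bounded in norm by a
constant $C(N,\kappa)$.
\end{lemma}

\pr Taking scalar products with unit vectors, we may assume that $G$ is
real-valued. Put $w(x)=\prod_i k_p(x_i/p)^\kappa$. By (\ref{kd}),
$|w|\leq1$ and $|Gw|\leq2^\kappa$ on $[-p,p]^N$. Both $w$ and $Gw$ have
degree at most $3\kappa p$ in each variable. Bernstein's inequality
(\cite[Chapter 4]{DL}), iterated on shrinking intervals, gives
$$|g^{(l)}(0)|\leq C_l\,(\deg g/p)^l\max_{[-p,p]}|g|$$
for polynomials $g$ of one variable. Applying it in each variable, we
bound the coefficients of order at most $\kappa$ of $w$ and of $Gw$ by
$C(N,\kappa)$. Since $w(0)=1$, division of power series gives such a
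bound for $G=(Gw)/w$. \qed

\medskip

\noindent{\bf Proof of the lower bounds in Theorem \ref{main}: }
Constants $c,C>0$ depend only on $N$ and $q$. Take a scheme with error
at most $\e$ on $A$, where $\e>0$. As $A$ is connected, we may assume
that $Q>0$ on $m(A)$.

For $t\in[0,1]^N$ put $y_i=m(H_{t_i})$ and
$f_x=\sum_i(x_i/p)^\sigma H_{t_i}$. Then $f_x\in A$ for
$x\in[-p,p]^N$. Expand in multi-indices $\gamma$:
$$Q_t(x):=Q(mf_x)=\sum_{|\gamma|\leq q}Q_\gamma x^{\sigma\gamma},\qquad
P_t(x):=P(mf_x)=\sum_{|\gamma|\leq p}P_\gamma x^{\sigma\gamma}.$$
Here $|\gamma|=\sum\gamma_i$, and coefficients with any other index are
zero. Note that $P_\gamma$ is a polynomial in $y_1,\dots,y_N\in\R^n$,
homogeneous of degree $\gamma_i$ in $y_i$. Let
$B=\max_\gamma|Q_\gamma|>0$.

\smallskip

{\it Step 1.} The polynomial $G(x)=P_t(x)-Q_t(x)f_x$ has degree at most
$(2q+2)p$. On $[-p,p]^N$ it satisfies
$$\|G(x)\|\leq\e Q_t(x)\leq C\e B(1+\max_i|x_i|)^{2q}.$$
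Let $e_1,\dots,e_N$ be the unit multi-indices. We apply Lemma
\ref{bern}, with $\kappa=2q+2$, to the coefficient of
$x^{\sigma(\gamma+e_i)}$. For $|\gamma|\leq q$ and every $i$ this gives
\begin{equation}\label{coef}
\Bigl\|p^\sigma P_{\gamma+e_i}-Q_\gamma H_{t_i}
-\sum_{l\neq i}Q_{\gamma+e_i-e_l}H_{t_l}\Bigr\|\leq Cp^\sigma\e B.
\end{equation}

{\it Step 2.} Let $Q^{ev}$ be the average of $Q_t$ over all changes of
signs of the variables. It consists of the monomials of $Q_t$ with all
exponents even. By positivity, $0<Q_t\leq2^NQ^{ev}$ on $[-1,1]^N$. All
norms on polynomials of degree at most $2q$ in $N$ variables are
equivalent. Hence there is $\gamma$ such that all the numbers
$\sigma\gamma_l$ are even and $|Q_\gamma|\geq cB$.

Fix this $\gamma$, and let $i=i(t)$ be the index of a smallest entry of
it. If $|\gamma|\geq p$, then $P_{\gamma+e_i}=0$. Otherwise
$|\gamma|\leq q'$, so $\gamma_i\leq q'/N$. Since $\gamma_i$ is an
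integer, and an even one for $\sigma=1$, we get $\gamma_i+1\leq r$ in
both cases of (\ref{cases}).

\smallskip

{\it Step 3.} Fix $i$ and all the $t_l$ with $l\neq i$, and let $t_i$
vary. For each multi-index $\gamma$ with $|\gamma|\leq q$ and
$\gamma_i+1\leq r$, the vector $P_{\gamma+e_i}$ stays in a fixed space
of dimension at most $n^{\gamma_i+1}\leq n^r$. Let $V_i$ be the span of
all these spaces and of the $H_{t_l}$, $l\neq i$. It does not depend on
$t_i$, and
$$\dim V_i\leq d:=(q+1)^Nn^r+N.$$
Dividing (\ref{coef}) by the coefficient $Q_\gamma$ found in Step 2, we
obtain for every $t$
\begin{equation}\label{near}
\dist(H_{t_i},V_i)\leq Cp^\sigma\e,\qquad i=i(t).
\end{equation}

{\it Step 4.} Let $M=4Nd$, and let $t$ run through
$\{\frac1M,\frac2M,\dots,1\}^N$. Some index $i$ equals $i(t)$ for at
least $M^N/N$ of these points. The grid is covered by $M^{N-1}$ lines
parallel to the $i$-th axis, so one line carries at least $M/N=4d$ such
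points. Along this line $V_i$ is constant. By (\ref{near}) and Lemma
\ref{chord}, $Cp^\sigma\e\geq(8M)^{-1/2}$. Thus
$\e\geq cp^{-\sigma}n^{-r/2}$. \qed

\subsection{Separated jumps}

In algebraic reconstruction one usually assumes that the jumps are well
separated and not too small (\cite[Section 4.4]{ESY}, \cite{Bat}). For
fixed degrees this does not remove the obstruction.

\begin{proposition}\label{sep}
Let $I_1,\dots,I_N\subset[0,1]$ and $\Lambda\subset\R$ be compact
intervals of positive length, and let
$A'=\{\sum_i a_iH_{t_i}:a_i\in\Lambda,\ t_i\in I_i\}$. Then
$$E_{n,p,q}(A')\geq c\,n^{-\frac12-\frac12\lfloor q'/N\rfloor},$$
where $c>0$ depends on $N,p,q$ and the intervals.
\end{proposition}

\pr Repeat the proof above with $f_x=\sum x_iH_{t_i}$,
$x\in\Lambda^N$, expanding in the monomials $x^\gamma$. We have
$\|G\|\leq\e|Q_t|\leq C\e B$ on $\Lambda^N$. Equivalence of norms on
polynomials of degree at most $\max(p,q+1)$ gives (\ref{coef}) without
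the factors $p^\sigma$. In Step 2 take any $\gamma$ with
$|Q_\gamma|=B$, and use $r=\lfloor q'/N\rfloor+1$. In Step 4 take $M$
equally spaced points in each $I_i$. \qed

\section{Rational Fourier inversion}

Let $F_L$ be the orthogonal projection onto the span of $\cos\pi lx$,
$0\leq l\leq L$. Then
\begin{equation}\label{tail}
\|H_t-F_LH_t\|^2=\sum_{l>L}\frac{2\sin^2\pi lt}{\pi^2l^2}\leq\frac1L.
\end{equation}
We show that $O(b)$ cosine coefficients determine the first $b^r$ ones,
to any accuracy, with a denominator of degree $(r-1)N$.

\begin{proposition}\label{rat}
Let $b\geq2$ and $r\geq1$ be integers, $L=b^r$, and $\e>0$. Let
$A=\cS_N^+$, or let $A=\cS_N$ and $r$ be odd. There is a scheme of type
$(4Nrb,\ (r-1)N+1,\ (r-1)N)$ on $A$, whose measurements are cosine
coefficients, such that
$$\Bigl\|F_Lf-\frac{P(mf)}{Q(mf)}\Bigr\|<\e,\qquad f\in A.$$
\end{proposition}

By (\ref{tail}), the error of this scheme is at most $Nb^{-r/2}+\e$.
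For $r$ as in (\ref{cases}) we have $(r-1)N\leq q'$. So this already
gives the upper bounds of Theorem \ref{main} for fixed $p$.

\medskip

\pr For a polynomial $g$ of one variable $u$ put
$$\mu_f(g)=\int_0^1f(x)\,\bigl(\sin\pi x\cdot g(\cos\pi x)\bigr)'dx.$$
If $f=a_0+\sum a_iH_{t_i}$, then
\begin{equation}\label{mu}
\mu_f(g)=\sum_i w_ig(u_i),\qquad w_i=a_i\sin\pi t_i,\quad
u_i=\cos\pi t_i.
\end{equation}
The functions $\sin\pi x\cdot g(\cos\pi x)$ with $\deg g<L$ are exactly
the combinations of $\sin\pi lx$, $1\leq l\leq L$. Hence $F_Lf$ is a
linear function of $\int f$ and of the numbers $\mu_f(g)$, $\deg g<L$.

\smallskip

{\it The measurements.} We measure the cosine coefficients with indices
$l\geq0$ such that $|l-db^\nu|\leq2N-1$ for some $0\leq d<b$,
$0\leq\nu<r$. There are at most $4Nrb$ of them. They determine linearly
$\int f$ and all the numbers $\mu_f(u^\alpha T_{db^\nu})$,
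$0\leq\alpha\leq2N-2$, where $T_l$ is the Chebyshev polynomial. The
products
\begin{equation}\label{prod}
g_0g_1\cdots g_{r-1},\qquad g_\nu=T_{d_\nu b^\nu},\quad0\leq d_\nu<b,
\end{equation}
have degrees $0,1,\dots,L-1$, so they form a basis of the polynomials
of degree less than $L$.

\smallskip

{\it A known number of jumps.} For $1\leq j\leq N$ consider the Hankel
matrices and determinants
$$M_j(g)=\bigl(\mu_f(u^{\alpha+\beta}g)\bigr)_{\alpha,\beta=0}^{j-1},
\qquad D_j=\det M_j(1).$$
For $g=1$ and $g=g_\nu$ the entries are linear in the measurements. Let
$A_j$ be the set of $f\in A$ with at most $j$ jumps in $(0,1)$. For
$f\in A_j$ we can write (\ref{mu}) with $j$ terms. Then
$$M_j(g)=V\,{\rm diag}\bigl(w_ig(u_i)\bigr)\,V^T,$$
where $V=(u_i^\alpha)$ is the $j\times j$ Vandermonde matrix with rows
indexed by $\alpha$. So $D_j\neq0$ if $f$ has exactly $j$ jumps, and
$D_j=0$ if it has fewer. In particular,
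$A_j=\{f\in A:D_{j+1}=\dots=D_N=0\}$ is compact.

Write $W=\adj M_j(1)$ for the adjugate matrix. On $A_j$ we have
\begin{equation}\label{cross}
\bigl[M_j(g_0)\,W\,M_j(g_1)\,W\cdots W\,M_j(g_{r-1})\bigr]_{00}
=D_j^{r-1}\mu_f(g_0\cdots g_{r-1}).
\end{equation}
Indeed, for $D_j\neq0$ we have $W=D_jM_j(1)^{-1}$, and the product
telescopes to $D_j^{r-1}M_j(g_0\cdots g_{r-1})$. Both sides of
(\ref{cross}) are polynomials in the $w_i,u_i$, so the identity holds
also for $D_j=0$. (This is Prony's factorization combined with the
cross formula for tensors of low rank, see \cite{OT}.)

The left-hand side of (\ref{cross}) has degree
$r+(r-1)(j-1)=(r-1)j+1$ in the measurements. Put $Q_j=D_j^{r-1}$. Using
the basis (\ref{prod}), we obtain a polynomial $P_j$ in the
measurements, of degree at most $(r-1)j+1$, with
\begin{equation}\label{Pj}
P_j=Q_j\,F_Lf\quad\text{on }A_j.
\end{equation}
Moreover, $Q_j\geq0$ on $A$: either $r-1$ is even, or all $w_i\geq0$
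and $M_j(1)$ is positive semidefinite. On $A_j\setminus A_{j-1}$ we
have $Q_j>0$.

\smallskip

{\it An unknown number of jumps.} We construct inductively polynomials
$P^{(j)},Q^{(j)}$ with
\begin{equation}\label{ind}
\|P^{(j)}-Q^{(j)}F_Lf\|<\e\,Q^{(j)}\quad\text{on }A_j.
\end{equation}
Start with $Q^{(0)}=1$ and with the constant function
$P^{(0)}=\int f$. Suppose that $P^{(j-1)},Q^{(j-1)}$ are given. The set
of $f\in A_j$ where they violate the strict inequality is compact and
disjoint from $A_{j-1}$. So $Q_j$ is bounded below on this set by a
positive number. Put
$$P^{(j)}=P^{(j-1)}+\eta P_j,\qquad Q^{(j)}=Q^{(j-1)}+\eta Q_j.$$
By (\ref{Pj}), the left-hand side of (\ref{ind}) does not depend on
$\eta$. The right-hand side is non-decreasing in $\eta$, and it tends
to infinity uniformly on the exceptional set. So (\ref{ind}) holds for
large $\eta$. Finally $A_N=A$, and (\ref{ind}) forces $Q^{(N)}>0$ on
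$A$. \qed

\section{Processing of high degree}

It remains to gain the factor $p^{-\sigma}$. We do it by approximating
the tail $f-F_Lf$ with a polynomial in $O(b)$ further measurements.
Their number must not grow with the degree, although a higher degree
has to resolve finer scales. In this section $L=b^r$.

\begin{proposition}\label{pol}
Let $(A,\sigma)$ be $(\cS_N,1)$ or $(\cS_N^+,2)$, and let $r\geq1$.
There is $C=C(N,r)$ with the following property. For all integers
$b\geq2$, $d\geq1$ there are a bounded linear map $Y:L^2\to\R^{n'}$,
$n'\leq Cb$, and a polynomial $P'$ of degree at most $Cd$, such that
$$\|f-F_Lf-P'(Yf)\|\leq Cd^{-\sigma}L^{-1/2},\qquad f\in A.$$
\end{proposition}

The proof is given in Section 4.3, after two lemmas.

\subsection{Measuring all the scales at once}

Divide $[0,1)$ into half-open intervals $[lh_j,(l+1)h_j)$ of length
$h_j=2^{-j}/L$. We call them intervals of level $j$, and those of level
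$0$ we call cells.

\begin{lemma}\label{test}
For $s,r\geq1$ there are $K$ and $C$, depending only on $s$ and $r$,
with the following property. For each $b\geq2$ there is a family of at
most $Cb$ maps $v_\beta:[0,1)\to[0,1]^K$ such that:

\noindent{\rm(a)} For each $t$ at most $C$ of the vectors $v_\beta(t)$
are non-zero.

\noindent{\rm(b)} Let $\Theta\subset[0,1)$ have at most $s$ points, and
put
$$\Delta_\Theta(t)=\sum_\beta\dist^2\bigl(v_\beta(t),
\spn v_\beta(\Theta)\bigr).$$
For each interval $I$ of level $j\geq0$ there are an index $\beta_I$
and a $K\times K$ matrix $M_I$, with $|M_I|\leq C2^{j/4}$ and with
$M_I=0$ if $I\cap\Theta=\emptyset$, such that
\begin{equation}\label{testeq}
\bigl|\chi_I(t)-\langle M_Iv_{\beta_I}(t),v_{\beta_I}(t)\rangle\bigr|
\leq C2^{j/4}\Delta_\Theta(t),\qquad t\in[0,1).
\end{equation}
\end{lemma}

\pr {\it Step 1: a coordinate inside the cells.} Let $k=24s^2$. Let
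$\xi_1,\xi_2,\dots$ be the binary digits of the fractional part of
$Lt$, not ending in a string of ones. Define $\tau(t)\in[0,1]^k$ by
$$\tau_\alpha(t)=\sum_{i\geq0}2\,\xi_{ki+\alpha}\,3^{-i-1},\qquad
\alpha=1,\dots,k.$$
If $t,t'$ lie in the same cell but in different intervals of level $j$,
then one of their first $j$ digits differs. Hence
\begin{equation}\label{gap}
|\tau(t)-\tau(t')|\geq\delta:=3^{-1-j/k}.
\end{equation}
Since $3^{1/8}<2^{1/4}$, we have $\delta^{-3s^2}\leq C2^{j/4}$.

Let $v(t)\in[0,1]^K$ list all the monomials in $\tau(t)$ of degree at
most $s^2$, including $1$. For $t$ in a cell $\Omega$ put
$\omega(t)=\prod_{t'\in\Theta\cap\Omega}|\tau(t)-\tau(t')|$. Empty
products are equal to $1$. We claim that
\begin{equation}\label{om}
\omega(t)\leq C\dist\bigl(v(t),\spn v(\Theta\cap\Omega)\bigr).
\end{equation}
We may assume $\omega(t)\neq0$. Let $e_{t'}$ be the unit vector in the
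direction $\tau(t)-\tau(t')$. The polynomial
$\prod_{t'}\langle\tau-\tau(t'),e_{t'}\rangle$ has degree at most $s$
and bounded coefficients. It defines a linear functional of bounded
norm on $\R^K$, which vanishes on $v(\Theta\cap\Omega)$ and equals
$\omega(t)$ at $v(t)$. This proves (\ref{om}).

\smallskip

{\it Step 2: separating the cells.} We use a variant of the
Kautz--Singleton code \cite{KS}. Write the number of a cell $\Omega$,
between $0$ and $L-1$, as $\sum_{\nu<r}l_\nu b^\nu$ with
$0\leq l_\nu<b$. For $e=1,\dots,sr$ put
$c_e(\Omega)=\sum_\nu l_\nu e^\nu$. This is an integer between $0$ and
$Cb$. For a pair $\beta=(e,c)$ and $t\in\Omega$ put $v_\beta(t)=v(t)$
if $c_e(\Omega)=c$, and $v_\beta(t)=0$ otherwise. We get at most $Cb$
maps, and (a) holds.

Two different cells have the same $c_e$ for at most $r-1$ values of
$e$. So for each cell $\Omega$ there is $e$ for which $c_e$
distinguishes $\Omega$ from all the other cells meeting $\Theta$. Put
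$\beta(\Omega)=(e,c_e(\Omega))$. Then $v_{\beta(\Omega)}$ equals $v$ on
$\Omega$ and vanishes on the other cells meeting $\Theta$. By
(\ref{om}),
\begin{equation}\label{om2}
\omega(t)^2\leq C\Delta_\Theta(t),\qquad t\in[0,1).
\end{equation}

{\it Step 3: interpolation.} Let $\Omega$ be the cell containing $I$.
Put $\Theta_1=\Theta\cap I$ and
$\Theta_2=\Theta\cap(\Omega\setminus I)$, and let $s_1,s_2$ be their
cardinalities. Define
$$\lambda_{t_1}(\tau)=\prod_{t_2\in\Theta_2}
\frac{\langle\tau-\tau(t_2),\tau(t_1)-\tau(t_2)\rangle^2}
{|\tau(t_1)-\tau(t_2)|^4},\qquad
\phi=1-\prod_{t_1\in\Theta_1}(1-\lambda_{t_1})^2.$$
By (\ref{gap}), the coefficients of $\lambda_{t_1}$ are at most
$C\delta^{-2s_2}$ in absolute value. So $\phi$ has degree at most
$4s_1s_2\leq s^2$ and coefficients bounded by $C\delta^{-s^2}$. Take
$\beta_I=\beta(\Omega)$. Let $M_I$ have the coefficients of $\phi$ in
the row of the monomial $1$, and zeros elsewhere. Then
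$\langle M_Iv(t),v(t)\rangle=\phi(\tau(t))$ and $|M_I|\leq C2^{j/4}$.
If $\Theta_1$ is empty, then $\phi=0$ and $M_I=0$.

Since $\lambda_{t_1}(\tau(t_1))=1$, on the cube $[0,1]^k$ we have
$$|1-\lambda_{t_1}|\leq C\delta^{-2s_2}|\tau-\tau(t_1)|,\qquad
|\lambda_{t_1}|\leq\delta^{-2s_2}\prod_{t_2}|\tau-\tau(t_2)|^2.$$
Also, $\phi$ is a polynomial of degree at most $2s_1$ in the
$\lambda_{t_1}$, with no constant term. Therefore
$$|1-\phi|\leq C\delta^{-s^2}\prod_{t_1}|\tau-\tau(t_1)|^2,\qquad
|\phi|\leq C\delta^{-s^2}\prod_{t_2}|\tau-\tau(t_2)|^2.$$
Use the first bound for $t\in I$ and the second for
$t\in\Omega\setminus I$. In each case the missing factors of
$\omega(t)$ are at least $\delta$, by (\ref{gap}). Hence
$$|\chi_I(t)-\phi(\tau(t))|\leq C\delta^{-s^2-2s}\omega(t)^2
\leq C2^{j/4}\omega(t)^2,\qquad t\in\Omega.$$
With (\ref{om2}) this proves (\ref{testeq}) on $\Omega$. On another
cell meeting $\Theta$ the left-hand side of (\ref{testeq}) is zero. On
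the remaining cells it is at most $C2^{j/4}$, while $\omega=1$, so
(\ref{om2}) applies again. \qed

\subsection{Jackson's theorem for sparse vectors}

To combine a linear embedding with Jackson's theorem is a familiar idea
(see, for example, \cite{Roh}). We need a form of this theorem whose
constants do not depend on the number of variables.

\begin{lemma}\label{jack}
Let $E\subset[-\rho,\rho]^{n'}$ consist of vectors with at most $s'$
non-zero coordinates. Let $\Phi:E\to L^2$ and $\sigma\in\{1,2\}$.
Suppose that for each $z_0\in E$ there is a polynomial $\ell_{z_0}$ of
degree at most $2$ with
$$\|\Phi(z)-\ell_{z_0}(z)\|\leq\Lambda|z-z_0|^\sigma,\qquad z\in E.$$
Then for each $d\geq1$ some polynomial of degree at most $Cd$
approximates $\Phi$ on $E$ within $C\Lambda d^{-\sigma}$, where
$C=C(s',\rho)$.
\end{lemma}

\pr By scaling we may take $\rho=1$. Let $\zeta\in[-\pi,\pi]$ be a
random variable with density proportional to the Jackson kernel
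$(\sin\frac{d\zeta}2/\sin\frac\zeta2)^4$. This kernel is an even
trigonometric polynomial of degree $2d-2$, and the mean of $\zeta^2$ is
at most $Cd^{-2}$ (\cite[Chapter 7]{DL}). For $x=\cos\theta$ let
$\mu^0_x$ be the law of $\cos(\theta+\zeta)$. Put
$$\mu_x=k_d(x)^2\delta_0+(1-k_d(x)^2)\mu^0_x,$$
where $\delta_0$ is the unit mass at $0$. By (\ref{kd}), $\mu_x$ is a
probability measure on $[-1,1]$, $\mu_0=\delta_0$, and
$\int(x'-x)^2d\mu_x(x')\leq Cd^{-2}$. As a function of $x$, it is a
polynomial of degree at most $6d$ whose coefficients are signed
measures.

For a point $z$ of the cube let $\mu_z$ be the product of these
measures over its coordinates. Zero coordinates are not moved, so
$$\int|z'-z|^2d\mu_z(z')\leq Cs'd^{-2},\qquad z\in E.$$
Choose a finite $\frac1d$-net $\{z^i\}\subset E$ of $E$. Split the cube
into Borel sets $B_i$, so that $z^i$ is a nearest point of the net for
all points of $B_i$. Put
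$$R(z)=\sum_i\mu_z(B_i)\,\ell_{z^i}(z).$$
For $z\in E$ and $z'\in B_i$ we have $|z-z^i|\leq2|z-z'|+\frac1d$.
Hence
$$\|\Phi(z)-R(z)\|\leq\Lambda\int\Bigl(2|z-z'|+\frac1d\Bigr)^\sigma
d\mu_z(z')\leq C\Lambda d^{-\sigma}.$$
The polynomial $R$ has degree at most $6d+2$ in each variable. Its
monomials involving more than $s'$ variables vanish on $E$. Deleting
them, we are left with total degree at most $s'(6d+2)$. \qed

\subsection{Proof of Proposition \ref{pol}}

Choose $J$ with $2^{-J/2}\leq d^{-2}$. No constant below depends on
$J$. Let $\Pi$ be the orthogonal projection onto the functions constant
on the intervals of level $J$. For any $f\in L^2$ we can write uniquely
$$\Pi f={\rm const}+\int H_t\,d\nu_f(t),$$
where $\nu_f$ is a signed measure on the division points of level $J$
in $(0,1)$. It depends linearly and continuously on $f$. The function
$\Pi H_t$ is a convex combination of the steps at two neighboring
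division points. So for $f\in A$ the measure $\nu_f$ has at most $2N$
atoms and total variation at most $N$, and it is non-negative for
$f\in\cS_N^+$. Also $\|f-\Pi f\|\leq N\sqrt{h_J}\leq Nd^{-2}L^{-1/2}$.
Hence it is enough to approximate
$$\Psi(f)=\Pi f-F_L\Pi f.$$

Let $t_I$ be the left end of an interval $I$ of level $j$. Put
$g_I=H_{t_I}$ for $j=0$. For $j\geq1$ put $g_I=H_{t_I}-H_{t_{I'}}$,
where $I'\supset I$ has level $j-1$. Let $\psi_I=g_I-F_Lg_I$. Then
$\|\psi_I\|\leq2^{-j/2}L^{-1/2}$; for $j=0$ this is (\ref{tail}). At a
division point $t<1$ of level $J$ the sum $\sum_I\chi_I(t)g_I$, taken
over the levels $0,\dots,J$, telescopes to $H_t$. So, with the same
range of summation,
$$\Psi(f)=\sum_I\nu_f(I)\,\psi_I.$$

Apply Lemma \ref{test} with $s=4N$. Our measurements $Yf$ are the
entries of the matrices
$$Y_\beta f=\int v_\beta(t)v_\beta(t)^T\,d\nu_f(t).$$
There are at most $Cb$ of them. For $f\in A$ they are bounded by $N$,
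and at most $C$ of them are non-zero.

For a set $\Theta$ of at most $s$ points take $M_I,\beta_I$ from the
lemma, and define a linear map
$\ell_\Theta(Y)=\sum_I\tr(M_IY_{\beta_I})\,\psi_I$. At most $s$
intervals of each level contribute to it. Since
$\sum_j2^{j/4}2^{-j/2}<\infty$, we get
\begin{equation}\label{norm}
\|\ell_\Theta(Y)\|\leq CL^{-1/2}|Y|.
\end{equation}
Now integrate (\ref{testeq}) against $\nu_f$ and sum over $I$. Only the
intervals meeting $\Theta\cup\supp\nu_f$ contribute to
$\Psi(f)-\ell_\Theta(Yf)$, and there are at most $2s$ of them on each
level. Therefore
\begin{equation}\label{loc}
\|\Psi(f)-\ell_\Theta(Yf)\|\leq CL^{-1/2}\int\Delta_\Theta\,d|\nu_f|,
\qquad f\in A.
\end{equation}

\smallskip

{\it The class $\cS_N$.} For $f,g\in\cS_N$ take
$\Theta=\supp\nu_f\cup\supp\nu_g$. As $\Delta_\Theta$ vanishes on
$\Theta$, (\ref{norm}) and (\ref{loc}) give
$$\|\Psi(f)-\Psi(g)\|\leq CL^{-1/2}|Yf-Yg|.$$
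So $\Psi(f)=\Phi(Yf)$ for a map $\Phi$ on $E=Y(\cS_N)$ with Lipschitz
constant $CL^{-1/2}$. Lemma \ref{jack}, with $\sigma=1$ and the
constant polynomials $\ell_{z_0}=\Phi(z_0)$, provides $P'$.

\smallskip

{\it The class $\cS_N^+$.} Now the matrices $Y_\beta f$ are positive
semidefinite, and we pass to their square roots. For a tuple
$Z=(Z_\beta)$ of $K\times K$ matrices write
$ZZ^T=(Z_\beta Z_\beta^T)$. Let $E$ be the set of all $Z$ such that
$ZZ^T=Yf$ for some $f\in\cS_N^+$. Every such $f$ occurs. Each $Z\in E$
has entries bounded by $\sqrt N$. At most $C$ of them are non-zero,
because $Y_\beta f=0$ implies $Z_\beta=0$.

Let $Z^0\in E$ correspond to $g$, and take $\Theta=\supp\nu_g$. Let
$R_\beta$ be the orthogonal projection of $\R^K$ onto the orthogonal
complement of $v_\beta(\Theta)$. Then $R_\beta(Y_\beta g)R_\beta=0$, so
$R_\beta Z^0_\beta=0$. If $Z\in E$ corresponds to $f$, then
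$$\int\Delta_\Theta\,d\nu_f
=\sum_\beta\tr\bigl(R_\beta(Y_\beta f)R_\beta\bigr)
=\sum_\beta|R_\beta(Z_\beta-Z^0_\beta)|^2\leq|Z-Z^0|^2.$$
Since $\nu_f\geq0$, inequality (\ref{loc}) gives
$$\|\Phi(ZZ^T)-\ell_\Theta(ZZ^T)\|\leq CL^{-1/2}|Z-Z^0|^2.$$
The map $Z\mapsto\ell_\Theta(ZZ^T)$ is quadratic. So Lemma \ref{jack}
with $\sigma=2$ gives a polynomial in $Z$, of degree at most $Cd$,
which approximates $\Phi(ZZ^T)$ on $E$ within $Cd^{-2}L^{-1/2}$.

Both $E$ and $\Phi(ZZ^T)$ are invariant under the substitutions
$Z_\beta\mapsto Z_\beta U_\beta$, with independent $U_\beta\in O(K)$.
Average the polynomial over this compact group. Neither its degree nor
its error increases. By the first fundamental theorem for the
orthogonal group (\cite[Chapter II]{Wey}), an $O(K)$-invariant
polynomial in several vectors of $\R^K$ is a polynomial in their scalar
products. We apply this to the rows of each $Z_\beta$ in turn. The
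averaged polynomial takes the form $P'(ZZ^T)$, and comparing
homogeneous components we may take $\deg P'\leq Cd$. This completes the
proof of Proposition \ref{pol}. \qed

\subsection{Proof of the upper bounds in Theorem \ref{main}}

Take $A,\sigma,r$ from (\ref{cases}). Since $r\leq q+1$, the constant
of Proposition \ref{pol} is bounded by some $C_1=C_1(N,q)$. Put
$C_2=C_1+4N(q+1)$ and $n_0=2C_2$. For $n\geq n_0$ let
$$b=\lfloor n/C_2\rfloor\geq2,\qquad L=b^r,\qquad
d=\lfloor(p-q')/C_1\rfloor.$$
Take $m,P,Q$ from Proposition \ref{rat} with $\e=p^{-\sigma}L^{-1/2}$.
Then $\deg Q\leq q'$ and $\deg P\leq q'+1\leq p$.

If $d=0$, then $p<q+C_1$, and the error of this scheme is at most
$(N+1)L^{-1/2}\leq Cp^{-\sigma}n^{-r/2}$. If $d\geq1$, take $Y$ and
$P'$ from Proposition \ref{pol}, and reconstruct $f$ as
$$\frac{P(mf)+Q(mf)P'(Yf)}{Q(mf)}.$$
This uses at most $n$ measurements. The numerator has degree at most
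$\max(q'+1,q'+C_1d)\leq p$. The error is at most
$\e+C_1d^{-\sigma}L^{-1/2}$. Since $p\leq(q+2C_1)d$, it is again at
most $Cp^{-\sigma}n^{-r/2}$. Theorem \ref{main} is proved. \qed

\section{Polynomial versus rational processing: some conclusions}

\subsection{The role of the assumptions}

{\it Linear measurements.} For linear processing it does not matter
whether the measurements are linear (\cite[Theorem 4.1]{ESY}). For
polynomial processing it does. Round each $t_i$ to $p$ digits in base
$b$. Record each digit as a coordinate vector of $\R^b$, multiply the
first of these vectors by $a_i$, and record also $a_0$. A polynomial of
degree $p$ in these $Npb+1$ numbers gives $f\in\cS_N$ within
$Nb^{-p/2}$. So with arbitrary measurements the order $n^{-p/2}$ of
\cite{BGH} is attained for fixed $p$.

\smallskip

{\it Unknown heights.} On the curve $\{H_t\}$, where the height is
known, $e^{2\pi ilt}$ is an affine function of one Fourier coefficient.
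Products of $p$ such numbers, with $l=db^\nu$, $0\leq d<b$,
$0\leq\nu<p$, give all the frequencies below $b^p$. So on this curve
linear measurements do achieve the order $n^{-p/2}$. By Proposition
\ref{sep}, the order drops to $n^{-1/2}$ as soon as the height varies
in an interval. A moving step of known height is thus a misleading test
for polynomial processing.

\smallskip

{\it A scalar denominator.} The single measurement
$y=\lambda\int_0^1H_t(x)e^{\lambda x}dx$ gives
$$\frac{y+1}{y+1+e^{\lambda x}}=\frac1{1+e^{\lambda(x-t)}},$$
which tends to $H_t$ in $L^2$, uniformly in $t$, as
$\lambda\to\infty$. So even the dimension count fails if the
denominator may depend on $x$. Our lower bounds say nothing about such
maps.

\subsection{Robustness}

We make no claim that the schemes of Sections 3 and 4 resist noise.
Their denominators may vary over a wide range on the data, and to some
extent this cannot be avoided. Suppose that a scheme on $A=\cS_N$ or
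$A=\cS_N^+$ has $\max|Q|\leq W\min|Q|$ on $m(A)$. In the notation of
Section 2.2, we then have $|Q_0|\geq cB/W$. Use (\ref{coef}) with
$\gamma=0$ and $i=1$. As $P_{e_1}$ is a linear function of $y_1$, Lemma
\ref{chord} shows that the error is at least
$$\frac{c(N,q)}{W\,p^\sigma\sqrt n}.$$
So a gain over polynomial processing by some factor requires the
denominator to vary by at least a comparable factor.

\subsection{Images}

Let $D_t\subset[0,1]^2$, $t\in[0,1]$, be expanding domains, with $D_t$
of area $t$. As in \cite[Section 2.1]{ESY}, the map
$H_t\mapsto\chi_{D_t}$ extends to a linear isometry $U$ of $L^2$ into
$L^2([0,1]^2)$. Composing with $U$ and $U^*$ we transfer schemes in
both directions without increasing the error. Hence Theorem \ref{main}
holds as stated for the images $a_0+\sum_{i=1}^Na_i\chi_{D_{t_i}}$,
formed by $N$ nested objects of unknown size and brightness from a
known family.

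\medskip

We end with two questions that our proofs leave open.

\medskip

\noindent{\bf Problem 1.} The threshold $n_0(N,q)$ given by Lemma
\ref{test} is very large. What is the least $n$ for which
$E_{n,p,0}(\cS_N)=O(1/p)$ as $p\to\infty$? Can Fourier coefficients be
used to achieve this rate?

\medskip

\noindent{\bf Problem 2.} What is the order of $E_{n,p,q}$ for
characteristic functions of unions of a fixed number of intervals? Here
the heights cannot vary, so the method of Section 2 does not apply.

\end{document}
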